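# The Pólya Urn Sampler under a Known Competing Risk: Polynomial Mixing Bounds for Decreasing Densities, and Their Failure for Convex Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ is drawn from the survival function $(1-F_0)(1-G)$, where $F_0$ is known and $G$ has a decreasing density. The Khintchine measure of $G$ receives a Dirichlet prior with a nonatomic parameter $\alpha$ of mass $M$. We prove that the random scan Pólya urn Gibbs sampler has relaxation time at most $n^{C(1+M)}\zeta^{-18}$. Here $C$ is an absolute constant and $\zeta$ is an explicit measure of the local mass of $\alpha$. The bound holds for every absolutely continuous $F_0$ and every data set, with right censoring allowed. It is polynomial in $n$ if the density of $\alpha$ has polynomial lower bounds at zero and infinity and the data lie in a polynomial range. Some condition of this kind is necessary. The result fails for the next shape restriction: for convex decreasing densities, there are data sets in a fixed compact interval on which the relaxation time exceeds $\exp(n^{1/46})$.

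## 1 Introduction

Suppose that a unit fails at the smaller of two independent times and that the cause is not recorded. One time has a known distribution $F_0$, and the distribution $G$ of the other is to be estimated. The paper from which this work starts, cited as [S], takes $G$ to be a scale mixture of uniform distributions and puts a Dirichlet prior on the mixing measure. It proves consistency of the Bayes estimator under tail conditions and computes the estimator by importance sampling. That scheme is shown to converge for each fixed sample, but its cost as the sample grows is left open.

The standard tool for such posteriors is the Pólya urn Gibbs sampler of Escobar (1994); see also MacEachern (1994) and Neal (2000). Variants are used for decreasing densities by Hansen and Lauritzen (2002) and by Jongbloed, van der Meulen and Pang (2021). Without a competing risk, the posterior also reduces to a sum over lattice paths (Brunner and Lo, 1989), and Ho (2006) gives a Markov chain on such paths.

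Much less is known about running times. Petrone, Roberts and Rosenthal (1999) prove uniform ergodicity for bounded kernels, with a bound that deteriorates rapidly with $n$. Franzolini and Gaffi (2026) bound the cost of one iteration of slice samplers. For finite mixtures, Tosh and Dasgupta (2014) prove lower bounds on Gibbs mixing times, and Ascolani, Manildo and Zanella (2025) obtain scaling limits. Mou et al. (2019) construct a different, polynomial time, sampler for a parametric mixture. We know of no published polynomial mixing bound for the model of [S], and of no published lower bound for convex densities.

In the third section we bound the relaxation time in the model of [S] by $n^{C(1+M)}\zeta^{-18}$, for nonatomic $\alpha$. The number $\zeta$ measures how much mass $\alpha$ offers near any point at which an atom might be needed. Nothing is assumed about the hazard of $F_0$, and the data need not come from the model.

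The proof uses canonical paths with a complementary configuration, a device of Jerrum and Sinclair (1989). The obstacle is that each observation involves both the density and the survival function of $G$. A path that exchanges parts of two mixing measures therefore seems to need two quantities matched at every cut. We show that one is enough, namely the harmonic mean of the mixing measure beyond the cut. Matching it rescales all later weights, but leaves their stick-breaking fractions unchanged. This choice of coordinates was suggested by two devices of [S]: the projection lemma, which expresses neutrality in the sense of Doksum (1974), and the ordering of the data.

In the fourth section we replace the uniform kernel by the triangular kernel, which generates the convex decreasing densities. For every $\alpha$ with a positive continuous density, we construct data sets with $\zeta\ge c/n$ on which the relaxation time is at least $\exp(n^{1/46})$. No competing risk is needed for this. So the positive result does not follow merely from having a one-dimensional parameter and a concave log-likelihood.

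## 2 Pre-requisites in Bayesian Computation

### 2.1 Dirichlet Process Prior

Let $\alpha$ be a nonatomic measure on $(0,\infty)$ of mass $M\in(0,\infty)$, and let $P$ have the Dirichlet law $D_\alpha$. Given $P$, the latent variables $\eta_1,\dots,\eta_n$, $n\ge2$, are a sample from $P$. The $i$-th observation has likelihood $\ell_i(\eta_i)$, where $\ell_i$ is bounded and nonnegative and $\alpha(\ell_i):=\int\ell_i\,d\alpha>0$. Put
$$L(P)=\prod_{i=1}^nP(\ell_i).$$
The following is standard; see Ferguson (1973) and Lo (1984).

**Fact 2.1** *The posterior law of $P$ is proportional to $L(P)D_\alpha(dP)$. Given $P$ and the data, the $\eta_i$ are independent with laws proportional to $\ell_i\,dP$. Given $\eta$ and the data, $P$ has law $D_{\alpha+\sum\delta_{\eta_i}}$. The posterior law of $\eta$ is $\pi=m/m(1)$, where*
$$m(W)=\sum_{\{B_1,\dots,B_K\}}\frac{\prod_k(|B_k|-1)!}{n!}\int W(\eta)\prod_i\ell_i(\eta_i)\;\alpha(da_1)\cdots\alpha(da_K).\tag{1}$$
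*The sum is over partitions of $\{1,\dots,n\}$, and $\eta_i=a_k$ for $i\in B_k$.*

### 2.2 Convergence of the Gibbs Sampler

One update of the sampler chooses $i$ uniformly and redraws $\eta_i$ from the law proportional to
$$\ell_i(a)\Big(\alpha+\sum_{j\ne i}\delta_{\eta_j}\Big)(da).$$
For a bounded function $f$, let $E_if$ be its expectation after $\eta_i$ is redrawn. This function does not depend on $\eta_i$. Put
$$d_f=\sum_i(f-E_if)^2,\qquad \gamma=\inf_f\frac{\pi(d_f)}{n\operatorname{Var}_\pi f}.$$
Then $\gamma$ is the spectral gap and $1/\gamma$ is the relaxation time.

The transition operator is an average of orthogonal projections in $L^2(\pi)$. Hence the law $\nu_T$ after $T$ updates satisfies
$$\sup_B|\nu_T(B)-\pi(B)|\le\|d\nu_0/d\pi\|_\infty^{1/2}e^{-\gamma T}.\tag{2}$$
Taking $f$ to be an indicator gives, for two consecutive states $\eta,\eta^+$ of the stationary chain,
$$\gamma\le\frac{\Pr(\eta\in B,\ \eta^+\notin B)}{\pi(B)\pi(B^c)}.\tag{3}$$

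**Fact 2.2 (Efron and Stein, 1981; Steele, 1986)** *Under any product probability measure, $\operatorname{Var}f\le\sum_iE(f-g_i)^2$ whenever each $g_i$ is free of the $i$-th coordinate.*

## 3 The Gibbs Sampler – Decreasing Case

### 3.1 Introduction

The model of this section is the following.

- $P\sim D_\alpha$, and $\eta_1,\dots,\eta_n$ is a sample from $P$.
- Given $\eta$, the $X_i$ are independent and uniform on $(0,\eta_i)$.
- The $Y_i$ are an independent sample from $F_0$, which has density $f_0$.
- We observe $X_i\wedge Y_i$, possibly under independent right censoring. The recorded time is $z_i>0$.

The likelihood factors have the form
$$\ell_i(a)=1\{a\ge z_i\}\,\frac{p_i+q_i(a-z_i)}{a},\qquad p_i,q_i\ge0,\quad p_i+q_i>0.\tag{4}$$
A failure has $p_i=1-F_0(z_i)$ and $q_i=f_0(z_i)$. A censored time has $p_i=0$ and $q_i=1$, up to a constant factor. Only (4) is used below, so each unit may even have its own known competing risk. We set $\ell_i(\infty)=q_i$.

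For $a\in(0,\infty]$ define
$$J(a)=\{b\in(0,\infty):\ \ell_i(b)\ge e^{-2/n}\ell_i(a)\text{ for all }i\},\qquad \zeta=\min\Big\{1,\ \inf_a\alpha(J(a))\Big\}.$$
If some atoms $a$ of a measure are moved to points of their sets $J(a)$, its likelihood $L$ is multiplied by at least $e^{-2}$. Note that $\zeta\le M$.

**Assumptions**

(A1) $\alpha$ is finite and nonatomic, and the $\ell_i$ have the form (4).

(A2) $\zeta>0$.

**Remark 3.1** Let $a^*=(n+1)\max_iz_i$. Then
$$\zeta\ge\min\Big\{1,\ \inf_{\min z_i\le a\le a^*}\alpha\big([a,ae^{1/n}]\big)\Big\}.$$
Indeed, $a\ell_i(a)$ is nondecreasing, so $\ell_i\ge e^{-1/n}\ell_i(a)$ on $[a,ae^{1/n}]$. All the $\ell_i$ vanish below $\min z_i$. For $a>a^*$ we have $\ell_i(a^*)\ge\frac n{n+1}\ell_i(a)\ge e^{-1/n}\ell_i(a)$. In particular, (A2) holds whenever $\alpha$ has full support.

Throughout this section, $C$ denotes an absolute constant and $A$ a quantity bounded by $n^{C(1+M)}$. Both may change from line to line.

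### 3.2 Comparison with Finite Mixtures

A *list* is a finite sequence $\omega=((a_1,v_1),\dots,(a_K,v_K))$ of *positions* $a_k$ and *fractions* $v_k\in[0,1]$. It defines the subprobability measure
$$P_\omega=\sum_kv_k\prod_{l<k}(1-v_l)\,\delta_{a_k}.$$
The list is *increasing* if $a_1<\dots<a_K$. Define a measure on $[0,1]$ by
$$\rho(dv)=\frac{dv}{\max(v,n^{-2})}+\delta_1(dv).$$
Its mass is $|\rho|=2+2\log n$.

Let $\mu$ be the measure that equals $(\alpha\otimes\rho)^K$ on the increasing lists of length $K$, for $0\le K\le2n$. Its mass is at most $e^{M|\rho|}\le A$. Call an increasing list *proper* if $1\le K\le n$, $v_K=1$, and $0<v_k<1$ for $k<K$. Let $\mu_0$ be the restriction of $\mu$ to proper lists.

For a function $W$ of $\eta$, put
$$W[P]=\int W(\eta)\prod_i\ell_i(\eta_i)P(d\eta_i),$$
so that $1[P]=L(P)$. For $W\ge0$ and $b\in(0,\infty)^9$, let $W^*(\omega,b)$ be the supremum of $W[P_{\tilde\omega}]$ over all lists $\tilde\omega$ formed by inserting the positions $b_1,\dots,b_9$ into $\omega$. They may be inserted at any places and with any fractions, and $\tilde\omega$ need not be increasing.

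When the places are fixed and the inserted fractions vary, $P_{\tilde\omega}$ ranges over a convex set. This follows by induction from the end of the list. Prefixing a fixed entry is an affine map, and prefixing a position $b$ with a free fraction forms the convex hull with $\delta_b$.

**Lemma 3.1** *For every $W\ge0$,*
$$m(W)\le4\int W[P_\omega]\,\mu_0(d\omega).$$

PROOF. Expand $W[P_\omega]$ as a sum over assignments of $1,\dots,n$ to the entries of $\omega$. Suppose that entry $k$ receives $r_k$ indices, and put $R_k=\sum_{l>k}r_l$. The weight of the assignment is $\prod_kv_k^{r_k}(1-v_k)^{R_k}$. With $\mathrm B$ the beta function, telescoping gives
$$\prod_{k:\,r_k>0}\mathrm B(r_k,R_k+1)=\frac1{n!}\prod_{k:\,r_k>0}(r_k-1)!.\tag{5}$$

Keep only the assignments that use every entry. A $\mathrm{Beta}(r,R+1)$ variable is an order statistic of $r+R\le n$ uniform variables. Therefore
$$\int_{(0,1)}v^r(1-v)^R\rho(dv)\ge\int_{n^{-2}}^1v^{r-1}(1-v)^R\,dv\ge(1-n^{-2})^n\,\mathrm B(r,R+1).$$
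The last entry contributes $1\ge\mathrm B(r_K,1)$. Since $(1-n^{-2})^{n^2}\ge1/4$, the result follows from (1) and (5). □

**Lemma 3.2** *For every $W\ge0$,*
$$\iint W^*(\omega,b)\,\alpha^9(db)\,\mu(d\omega)\le A\,m(W).$$

PROOF. There are at most $(2n+9)^9$ choices of places. For each choice, expand as above and take the supremum separately for each assignment.

The factor of an unused entry is at most one. A used inserted entry has
$$\sup_vv^r(1-v)^R\le\binom{r+R}r^{-1}\le n\,\mathrm B(r,R+1).$$
A used entry of $\omega$ has $\int v^r(1-v)^R\,d\rho\le\mathrm B(r,R+1)$ if $R>0$. If $R=0$, which happens for at most one used entry, the bound acquires a factor $n+1$. By (5), the weight integrated over the fractions of $\omega$ is at most
$$(n+1)n^9|\rho|^{\,\#\{\text{unused entries of }\omega\}}\,\frac1{n!}\prod_{k:\,r_k>0}(r_k-1)!.$$
This does not depend on the order of the entries. After summing over assignments, we may therefore integrate over all positions of $\omega$ and divide by $K!$.

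Fix the partition induced by the assignment. Each inserted position either receives one of at most $n$ blocks, or is unused and integrates to $M$. This gives a factor at most $(n+M)^9$. If $j$ blocks remain, they can be placed in $\omega$ in $K!/(K-j)!$ ways. The sum over $K$ then gives a factor at most
$$\sum_{K\ge j}\frac{(M|\rho|)^{K-j}}{(K-j)!}=e^{M|\rho|}.$$
What remains is the term of (1) for this partition. □

From now on fix a bounded $f$ and write $d=d_f$. If $L(P)>0$, put $\Phi(P)=f[P]/L(P)$. This is the mean of $f$ under the product of the laws $\ell_i\,dP/P(\ell_i)$. By Fact 2.2, the corresponding variance satisfies
$$L(P)\operatorname{Var}_Pf\le d[P].\tag{6}$$

**Lemma 3.3** *If $L(P)$ and $L(Q)$ are positive, then*
$$\min\{L(P),L(Q)\}\,\big(\Phi(P)-\Phi(Q)\big)^2\le10n^2\sup_{0\le x\le1}d[(1-x)P+xQ].$$

PROOF. Since $\log L$ is concave, $L\ge\min\{L(P),L(Q)\}$ along the segment. By (6), the variance of $f$ along it is at most $\Sigma^2$, defined as the supremum on the right divided by this minimum.

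Along the segment, the law of $\eta_i$ is a mixture of its two endpoint laws. The mixing weight $x_i$ increases smoothly from $0$ to $1$. Condition on which of the two laws is used for $\eta_i$. The variance of the conditional mean is $x_i(1-x_i)(\partial\Phi/\partial x_i)^2$, and it cannot exceed $\Sigma^2$. Hence
$$|\Phi(P)-\Phi(Q)|\le n\Sigma\int_0^1\frac{dx}{\sqrt{x(1-x)}}\le\sqrt{10}\,n\Sigma.\qquad\square$$

### 3.3 Splicing Two Mixing Measures

A *profile* is a nondecreasing, right continuous function $t:(0,\infty)\to[0,\infty)$ with finitely many values and with $t(u)\le u$. We call $u$ the *level*.

Let $a_1<\dots<a_K$ be the positive values of $t$, and write $\{t=a_k\}=[u_k,u_{k+1})$, where $u_{K+1}=\infty$. Define $v_k\in(0,1]$ by
$$\frac1{u_k}=\frac{v_k}{a_k}+\frac{1-v_k}{u_{k+1}}.\tag{7}$$
The *list of $t$* consists of the entries $(a_k,v_k)$ followed by $(\infty,1)$. Its probability measure on $(0,\infty]$ is denoted by $P_t$. By (7), $u_k$ is the harmonic mean of the measure defined by the entries from the $k$-th onward.

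Each proper list $\omega$ has a profile $t$ with $P_t=P_\omega$. To find it, put $u_K=a_K$ and apply (7) backwards. This gives $a_k<u_k<u_{k+1}$ for $k<K$.

The fraction $v_k$ depends only on $a_k$ and on the level set $\{t=a_k\}$. The next lemma shows that the likelihood is also local in the level. For $0\le a<u<\infty$ define
$$\kappa(a,u)=\sum_{i:\,z_i\le a}\frac{q_i}{p_i+q_i(u-z_i)}+\frac{\#\{i:z_i>a\}}{u-a}-\frac nu.$$

**Lemma 3.4** *For every profile $t$,*
$$L(P_t)=\lim_{U\to\infty}\ \prod_i\ell_i(U)\,\exp\Big\{-\int_0^U\kappa(t(u),u)\,du\Big\}.$$

PROOF. The integrand is defined at all but finitely many levels. It vanishes near zero and is at least $-n/u$, so the integral exists in $(-\infty,\infty]$.

Fix $i$, and let $k$ be the first index with $a_k\ge z_i$, taking $k=K+1$ if there is none. On $[z_i,\infty]$ the function $\ell_i(a)$ is affine in $1/a$. Thus (7) gives
$$P_t(\ell_i)=\ell_i(u_k)\prod_{l<k}(1-v_l).$$
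Also by (7),
$$1-v_l=\frac{1-a_l/u_l}{1-a_l/u_{l+1}}=\exp\Big\{-\int_{u_l}^{u_{l+1}}\Big(\frac1{u-a_l}-\frac1u\Big)du\Big\}.$$
For $k\le K$ and large $U$,
$$\ell_i(u_k)=\ell_i(U)\exp\Big\{-\int_{u_k}^U\Big(\frac{q_i}{p_i+q_i(u-z_i)}-\frac1u\Big)du\Big\}.$$
For $k=K+1$ we have $\ell_i(u_k)=\lim\ell_i(U)$. Now multiply over $i$. □

Call $\tau\in[0,u]$ a *pivot* at the level $u\in[0,\infty]$ if

(i) $\kappa(\tau,w)\le\kappa(b,w)$ whenever $\tau<b<w<u$;

(ii) $\kappa(\tau,w)\le\kappa(a,w)$ whenever $0\le a<\tau$ and $u<w<\infty$.

Both conditions are vacuous for $\tau=u=0$ and for $\tau=u=\infty$. Pivots play the part of the threshold points of isotonic regression (Barlow et al., 1972).

**Lemma 3.5** *At each level in $(0,\infty)$, one of $0,z_1,\dots,z_n$ is a pivot. The levels at which a given $\tau$ is a pivot form a closed, possibly empty, subinterval of $[0,\infty]$.*

PROOF. We first show that, for $0\le a<b$, the function
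$$u\longmapsto(u-a)^2\{\kappa(b,u)-\kappa(a,u)\},\qquad u>b,\tag{8}$$
is nonincreasing. An observation with $z_i\le a$ contributes nothing. One with $a<z_i\le b$ and $q_i=0$ contributes $-(u-a)$. Every other observation contributes
$$(u-a)^2\Big(\frac1{u-y}-\frac1{u-a}\Big)=(y-a)+\frac{(y-a)^2}{u-y},$$
where $y=z_i-p_i/q_i$ if $z_i\le b$, and $y=b$ otherwise. Each contribution is nonincreasing.

For fixed $u$, the function $\kappa(\cdot,u)$ is right continuous, and nondecreasing between consecutive data values. So its minimum over $[0,u)$ is attained at some $\tau\in\{0,z_1,\dots,z_n\}$. Applying (8) to the pair $(\tau,b)$ gives (i), and applying it to $(a,\tau)$ gives (ii).

For fixed $\tau$, condition (i) holds on a closed initial interval of levels. The conditions $\tau\le u$ and (ii) hold on a closed final interval. This proves the second statement. □

**Lemma 3.6** *Let $\omega,\omega'$ be proper lists with profiles $t,t'$. Suppose that their positions are distinct from one another and from the $z_i$. Then there is a path of profiles from $t$ to $t'$, with at most $(4n+4)^2$ steps, whose positive values are data values or positions of $\omega,\omega'$. For each two consecutive profiles $s,s^+$ there are a profile $\bar s$ and disjoint sets $\sigma,\bar\sigma$ of entries of $\omega,\omega'$ with the following properties.*

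*(a) $\min\{L(P_s),L(P_{s^+})\}\,L(P_{\bar s})\ge L(P_t)L(P_{t'})$.*

*(b) The set $\sigma$ is an increasing list when its entries from $\omega'$ are written first, and $\bar\sigma$ is one when its entries from $\omega$ are written first. Within each of $\omega,\omega'$, the indices of $\sigma$ and of $\bar\sigma$ form unions of at most $C$ intervals of integers.*

*(c) Apart from entries of fraction zero, the lists of $s$ and $s^+$ arise from $\sigma$ by inserting the same positions at the same places. There are at most nine of these positions, and none belongs to $\sigma$ or $\bar\sigma$. The list of $\bar s$ arises from $\bar\sigma$ by inserting at most nine positions.*

PROOF. For a pivot $\tau$ at level $u$, define the profile
$$S_{u,\tau}(x)=\begin{cases}\min\{t'(x),\tau\},&x<u,\\ \max\{t(x),\tau\},&x\ge u.\end{cases}$$
Let $\bar S_{u,\tau}$ be the same with $t$ and $t'$ exchanged.

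*The path.* Let $0=\beta_0<\dots<\beta_N=\infty$ consist of $0$, $\infty$, the jump levels of $t$ and $t'$, and the endpoints of the pivot intervals of $0,z_1,\dots,z_n$. Then $N\le4n+3$. By Lemma 3.5, some $\tau_j\in\{0,z_1,\dots,z_n\}$ is a pivot throughout $[\beta_{j-1},\beta_j]$. Necessarily $\tau_1=0$. Put $\tau_{N+1}=\infty$ and consider
$$t=S_{\beta_0,\tau_1},\ S_{\beta_1,\tau_1},\ S_{\beta_1,\tau_2},\ S_{\beta_2,\tau_2},\ \dots,\ S_{\beta_N,\tau_N},\ S_{\beta_N,\tau_{N+1}}=t'.$$

Two neighbours with the same pivot differ only on one cell $[\beta_{j-1},\beta_j)$. Two neighbours with the same level have the form $S_{u,\tau}\le S_{u,\tilde\tau}$, with $\tau\le\tilde\tau$. Join these through the profiles
$$s=S_{u,\tau}\ \text{ on }(0,w),\qquad s=S_{u,\tilde\tau}\ \text{ on }[w,\infty),\tag{9}$$
where $w$ runs through the $\beta_l$ in the appropriate direction. The resulting path has at most $N(N+1)$ steps. All its members have the form (9) and are constant on cells. Consecutive members differ on at most one cell.

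*Property (a).* Name the two members of a step so that $L(P_s)\le L(P_{s^+})$. Write $s$ as in (9), and take $\bar s=\bar S_{u,\tau}$. By (i) and (ii), none of the truncations at a pivot increases $\kappa$. Hence, at all but finitely many levels $x$,
$$\kappa(s(x),x)+\kappa(\bar s(x),x)\le\kappa(t(x),x)+\kappa(t'(x),x).$$
Lemma 3.4 gives (a).

*Properties (b) and (c).* Call an entry of $\omega$ or $\omega'$ *present* in a profile if its position is a value of that profile. Call it *intact* if that value has its original level set. By (7), an intact entry keeps its fraction.

The levels $u,w$ cut $(0,\infty)$ into at most three pieces. On each piece, $s$ is a truncation of $t$ or of $t'$ at a constant. An entry whose level set lies within one piece is therefore intact or absent, and the intact entries in that piece have consecutive indices. At most four entries have level sets that straddle $u$ or $w$. Thus $s$ has at most six positive values other than those of intact entries: these four, $\tau$ and $\tilde\tau$. The same bounds hold for $\bar s$.

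In $s$, entries of $\omega'$ occur only below level $u$, and entries of $\omega$ only from level $u$ onward. The reverse holds in $\bar s$. In particular, an entry intact in $\bar s$ is absent from $s$.

Let $\sigma$ consist of the entries intact in both $s$ and $s^+$. Let $\bar\sigma$ consist of those intact in $\bar s$ and absent from $s^+$. Passing from $s$ to $s^+$ changes the level sets of at most two values. So $\sigma$ and $\bar\sigma$ omit at most two of the entries intact in $s$ and $\bar s$, respectively. This proves (b).

The positions to be inserted are among the six exceptional values, the two changed values, and $\infty$. This proves (c). □

### 3.4 Mixing of the Sampler

**Theorem 3.1** *There is an absolute constant $C$ such that, under (A1) and (A2), for every $n\ge2$ and every data set,*
$$\frac1\gamma\le n^{C(1+M)}\,\zeta^{-18}.$$

PROOF. Write $L,L',\Phi,\Phi'$ for the values at $P_\omega$ and $P_{\omega'}$. We first prove
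$$\iint LL'(\Phi-\Phi')^2\,\mu_0(d\omega)\mu_0(d\omega')\le A\zeta^{-18}m(d)\,m(1),\tag{10}$$
where the integral is over $LL'>0$. Since $\alpha$ is nonatomic, Lemma 3.6 applies to almost every pair. By (a), all members of its path have positive likelihood.

The measures on the path may have atoms at data values or at infinity. For each such point $a$, draw $b(a)$ independently from $\alpha$ conditioned on $J(a)$. Each draw has density at most $1/\zeta$ with respect to $\alpha$. Move $a$ to $b(a)$ throughout the path, keeping all fractions and all places in the lists. Call the resulting measures $\hat P_s$. The endpoints of the path do not change, and $L(\hat P_s)\ge e^{-2}L(P_s)$.

Consider one step. Let $y=(y_1,\dots,y_j)$ be those positions inserted into $\sigma$ that come from $\omega$ or $\omega'$. By (c), $\hat P_s$ and $\hat P_{s^+}$ lie in one of the convex families used to define $d^*$. Apply (a) and Lemma 3.3, and average over the draws. This gives
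$$LL'\,E\big(\Phi(\hat P_s)-\Phi(\hat P_{s^+})\big)^2\le10e^2n^2\,L(P_{\bar s})\,\zeta^{-9}\int d^*(\sigma,(y,b))\,\alpha^{9-j}(db).$$
If fewer than nine positions are inserted, we add further ones with fraction zero and use $M\ge\zeta$. Next, moving *every* position inserted into $\bar\sigma$ to a point of its set $J$ gives
$$L(P_{\bar s})\le e^2\zeta^{-9}\int1^*(\bar\sigma,b)\,\alpha^9(db).$$

Call the lengths of $\omega,\omega'$, together with the indices of $\sigma$, $\bar\sigma$ and $y$, the *pattern* of the step. By (b), at most $n^C$ patterns are possible. The Cauchy–Schwarz inequality along the path now yields
$$LL'(\Phi-\Phi')^2\le n^C\zeta^{-18}\sum_{\text{patterns}}1\{\sigma,\bar\sigma\text{ increasing}\}\int d^*(\sigma,(y,b))\,\alpha^{9-j}(db)\int1^*(\bar\sigma,b)\,\alpha^9(db).$$

Fix a pattern. It divides the entries of $(\omega,\omega')$ into five disjoint groups: $\sigma$, $\bar\sigma$, the entries at $y$, the rest of $\omega$, and the rest of $\omega'$. When integrating, drop all restrictions except that $\sigma$, $\bar\sigma$ and the two remainders are increasing. The integral then factorizes. Each remainder contributes at most $e^{M|\rho|}$, and the fractions at $y$ contribute at most $|\rho|^9$. Lemma 3.2 bounds the other two factors by $A\,m(d)$ and $A\,m(1)$. Summing over patterns proves (10).

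Let $Z_0=\int L\,d\mu_0$, so that $Z_0\ge m(1)/4$ by Lemma 3.1. Let $\bar\Phi$ be the mean of $\Phi$ under $L\mu_0/Z_0$. By Lemma 3.1 and (6),
$$m\big((f-\bar\Phi)^2\big)\le4\int d[P_\omega]\,d\mu_0+4\int L(\Phi-\bar\Phi)^2\,d\mu_0.$$
The first integral is at most $A\zeta^{-9}m(d)$, by Lemma 3.2 and $M\ge\zeta$. The second is the left side of (10) divided by $2Z_0$. Dividing by $m(1)$, we obtain
$$\operatorname{Var}_\pi f\le A\zeta^{-18}\pi(d).$$
The theorem follows from the definition of $\gamma$. □

**Corollary 3.1** *Assume (A1) and (A2), and start the sampler from independent $\eta_i$ with laws proportional to $\ell_i\,d\alpha$. For $0<\varepsilon<1$, its law is within $\varepsilon$ of $\pi$ in total variation after*
$$n^{C(1+M)}\zeta^{-18}\Big(1+n\log\frac{M+n}\zeta+\log\frac1\varepsilon\Big)$$
*updates. Suppose further that $\alpha$ is fixed, with density at least $c\min(a^r,a^{-r})$, and that the data lie in $[n^{-r},n^r]$, for fixed $c,r>0$. Then this number is polynomial in $n$ and $\log(1/\varepsilon)$, uniformly in $F_0$ and the data.*

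PROOF. We have $\alpha(\ell_i)\ge\zeta e^{-2/n}\sup\ell_i$ and $n!\,m(1)\le(M+n)^n\prod_i\sup\ell_i$. The partition into singletons in (1) therefore gives
$$d\nu_0/d\pi\le e^2\{(M+n)/\zeta\}^n.$$
Now use (2), Theorem 3.1 and Remark 3.1. □

For a random sample, the range condition holds eventually almost surely, for some $r$, if the recorded time has a finite moment of some positive order and of some negative order.

By Fact 2.1, the Bayes estimate of $G(x)$ is the $\pi$-mean of
$$\frac1{M+n}\int\min(1,x/a)\Big(\alpha+\sum_i\delta_{\eta_i}\Big)(da).$$
This quantity lies in $[0,1]$. Its average over $R$ independent runs of the above length therefore has root mean square error at most $\varepsilon+R^{-1/2}$.

**Remark 3.2** Theorem 3.1 also holds for the random scan collapsed sampler on partitions (MacEachern, 1994; Algorithm 3 of Neal, 2000). That sampler conditions only on the partition of the other indices. For a function of the partition, conditioning on less can only increase the expected conditional variance.

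**Remark 3.3** A condition on the tail of $\alpha$ cannot be avoided. As in the example of [S], let $F_0$ be the unit exponential law and let $\alpha$ have density $Mae^{-a}$. Suppose that every observation equals $2$, so that $\ell_i(a)\propto(1-1/a)1\{a\ge2\}$.

On $B=\{\max\eta_i\le n^{1/4}\}$, the product of these factors is at most $e^{-n^{3/4}}$. A single cluster beyond $\sqrt n$ already contributes $e^{-O(\sqrt n)}$ to its prior mean. Thus $\pi(B)\to0$. One update leaves $B$ with probability $O(n^{1/4}e^{-n^{1/4}})$, and by (3) the gap is at most of that order.

## 4 The Gibbs Sampler – Convex Case

### 4.1 An Example

Convex decreasing densities are the mixtures
$$g_P(x)=\int\frac{2(a-x)_+}{a^2}\,P(da).$$
We now observe a sample directly from $g_P$, so that $\ell_i(a)=2(a-z_i)_+/a^2$. Let $\alpha$ be a fixed finite measure with a positive continuous density on $(0,\infty)$. Constants in this section may depend on $\alpha$.

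For data in $[1/2,3]$ we have $\zeta\ge c/n$. Indeed, $[a,ae^{1/n}]\subset J(a)$, and the $\ell_i$ vanish below $1/2$ and decrease beyond $6$. So the obstruction of Remark 3.3 is absent.

Let $K$ be a large even integer and put $h=K^{-20}$. Define knots
$$k_0=0,\qquad k_j=1+j/K\quad(1\le j\le K),\qquad k_{K+1}=2+h,\qquad k_{K+2}=3.$$
Call $k_2,\dots,k_{K-1}$ *light*, and the other four positive knots *heavy*. Put
$$\varphi(x)=\sum_{k\text{ heavy}}(k-x)_++hK\sum_{k\text{ light}}(k-x)_+,\qquad I=\int_0^\infty\varphi=9+o(1).$$
Then $g_*=\varphi/I$ equals $g_{P_*}$ for a measure $P_*$ on the knots. Its mass at $k$ is $k^2/2$ times the change of slope of $g_*$ there.

For $1\le j\le K+2$, let the midpoint $x_j=(k_{j-1}+k_j)/2$ be observed
$$n_j=2K^{46}\int_{k_{j-1}}^{k_j}\varphi$$
times. These are integers, because the knots and the values of $\varphi$ at them are multiples of $h$. The data lie in $[1/2,3]$, where $g_*(x_j)$ is bounded away from zero and infinity, and
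$$n=2K^{46}I,\qquad n^{-1/2}\asymp hK^{-3}.$$

Let $\Delta(a)=\min_j(a-k_j)^2/a^2\le1$ and $\psi(y)=y-1-\log y\ge0$. The next identity is an explicit instance of the optimality conditions for mixture likelihoods; see Lindsay (1983) and Groeneboom, Jongbloed and Wellner (2001).

**Lemma 4.1** *For every probability measure $P$,*
$$\frac{L(P)}{L(P_*)}=\exp\Big\{-\sum_jn_j\,\psi\Big(\frac{g_P(x_j)}{g_*(x_j)}\Big)-nP(\Delta)\Big\}.$$

PROOF. We have $n_j/g_*(x_j)=n(k_j-k_{j-1})$. If $k_j$ is a knot nearest to $a$, telescoping gives
$$\sum_l\frac{n_l}{g_*(x_l)}\,\frac{2(a-x_l)_+}{a^2}=n\,\frac{2ak_j-k_j^2}{a^2}=n\{1-\Delta(a)\}.\tag{11}$$
Integrate with respect to $P$ and use $\log y=y-1-\psi(y)$. □

### 4.2 The Bottleneck

We show that these data are fitted almost equally well using only the even light knots or only the odd ones. Halfway between the two fits, all the light knots are needed.

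Put $I_j=[x_j,x_{j+1})$ and
$$w=P_*(I_2)\asymp hK,\qquad r=\lfloor nw\rfloor,\qquad V=\#\{i:\eta_i\in I_2\}.$$
Note that $w\sqrt n\to\infty$. Let $\Lambda=\int L(P)/L(P_*)\,D_\alpha(dP)$.

**Lemma 4.2** *Both $\Lambda\,\pi(V<r)$ and $\Lambda\,\pi(V>r)$ are at least $K^{-(19/2+o(1))K}$.*

PROOF. Let $\chi$ be linear between knots, with $\chi(k_j)=(-1)^j$ for $j\le K$ and $\chi=0$ from $k_{K+1}$ onward. Consider $\varphi\pm h\chi/4$. Its change of slope at a light knot $k_j$ is $hK\{1\mp(-1)^j\}$. At a heavy knot the change lies in $[1/2,3/2]$.

After normalization, these two functions are therefore densities $g_{P_\pm}$. Each $P_\pm$ has four heavy atoms and $(K-2)/2$ light atoms, the latter with masses of order $hK$. Moreover,
$$P_+(I_2)=0,\qquad P_-(I_2)=(2+o(1))w.$$
Since $\int\chi=h/2$ and $\chi(x_j)=0$ for $j\ne K+1$, the ratio $g_{P_\pm}(x_j)/g_*(x_j)$ is $1+O(h^2)$ for $j\ne K+1$. For $j=K+1$ it is $1+O(h)$.

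Surround each light atom of $P_\pm$ by an interval of radius $\sqrt h\,K^{-4}=K^{-14}$, and each heavy atom by one of radius $1/n$. Let $\mathcal N_\pm$ be the set of $P$ such that

- every one of these intervals, except the one at $3$, has $P$-mass within $1/(K\sqrt n)$ of its $P_\pm$-mass;
- the complement of all the intervals has $P$-mass at most $1/n$.

The kernel is bounded and Lipschitz in $a$, uniformly for $x\ge1/2$. So on $\mathcal N_\pm$ we have $g_P(x_j)-g_{P_\pm}(x_j)=O(n^{-1/2})$. We also have
$$nP(\Delta)=O(n\cdot hK^2\cdot hK^{-8}+1)=O(1),\qquad n_{K+1}h^2=O(nh^3)=o(1).$$
By Lemma 4.1, $L(P)\ge cL(P_*)$ on $\mathcal N_\pm$.

Under $D_\alpha$, the masses of the intervals and of their complement have a Dirichlet density. Integrate it in all coordinates except the mass near $3$. A light interval has parameter $\beta\asymp K^{-14}$, and its mass $y\asymp hK$ ranges over an interval of relative length of order $K^{-5}$. Since $1/\Gamma(\beta)\ge\beta$ and $y^\beta\ge1/2$, its factor $y^{\beta-1}/\Gamma(\beta)$ integrates to at least $cK^{-19}$. The heavy intervals and the complement together contribute $n^{-O(1)}$. Hence
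$$D_\alpha(\mathcal N_\pm)\ge n^{-O(1)}(cK^{-19})^{(K-2)/2}.$$

Finally, given $P\in\mathcal N_\pm$, the count $V$ is a sum of independent indicators. By (11), its mean is $(1+o(1))nP(I_2)$. This is $O(1)$ on $\mathcal N_+$ and $(2+o(1))nw$ on $\mathcal N_-$. By Chebyshev's inequality, $V<r$ in the first case and $V>r$ in the second, each with probability tending to one. □

**Lemma 4.3** $\Lambda\,\pi(V=r)\le K^{-(10+o(1))K}$.

PROOF. Given $V=r$, the mass $P(I_2)$ has a beta law with mean $w+O(1/n)$ and variance at most $1/n$. Thus $\pi(V=r)$ is at most twice the posterior probability of
$$\mathcal B=\{P:|P(I_2)-w|\le w/10\}.$$
We must bound $\int_{\mathcal B}L(P)/L(P_*)\,D_\alpha(dP)$. The integrand is at most one, and the set where it is below $e^{-K^2}$ contributes at most $e^{-K^2}$.

Let $P\in\mathcal B$ have integrand at least $e^{-K^2}$. Since $n_j\ge cn/K$ for $2\le j\le K$, Lemma 4.1 gives
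$$g_P(x_j)-g_*(x_j)=O(hK^{-3/2})\quad(2\le j\le K),\qquad P(\Delta)=O(h^2K^{-4}).\tag{12}$$

Put $s_j=\int_{I_j}2a^{-2}P(da)$ and $s_*=hK/I$. For $3\le j\le K-1$,
$$g_P(x_{j-1})-2g_P(x_j)+g_P(x_{j+1})=\int\frac2{a^2}\Big(\frac1K-|a-x_j|\Big)_+P(da)=\frac{s_{j-1}+s_j}{2K}+O\big(P(\Delta)^{1/2}\big).$$
For the last equality, replace $a$ inside the bracket by its nearest knot and use the Cauchy–Schwarz inequality. For $g_*$ the same second difference is $s_*/K$. By (12),
$$s_{j-1}+s_j-2s_*=O(s_*K^{-3/2}).$$

On $\mathcal B$ we have $|s_2-s_*|\le(1/10+o(1))s_*$. Induction on $j$ now gives $s_j\ge s_*/2$ for all $2\le j\le K-1$, and so $P(I_j)\ge s_*/4$.

By (12) and Markov's inequality, the mass of $P$ in $[1,2]$ at distance at least $\sqrt h$ from the knots is $O(hK^{-4})$. Hence, for large $K$, each of the $K-2$ disjoint intervals
$$N_j=(k_j-\sqrt h,\ k_j+\sqrt h),\qquad 2\le j\le K-1,$$
has $P$-mass at least $h$.

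To bound the prior probability of this event, write $P=\xi/|\xi|$, where $\xi$ is a gamma process with shape $\alpha$. The total mass $|\xi|$ is independent of $P$, and the $\xi(N_j)$ are independent gamma variables with shapes $O(\sqrt h)$. Therefore
$$D_\alpha\{P(N_j)\ge h\text{ for all }j\}\,\Pr(|\xi|\ge1)\le\prod_j\Pr(\xi(N_j)\ge h)\le\big(C\sqrt h\log(1/h)\big)^{K-2}.$$
Since $\sqrt h=K^{-10}$, the lemma follows. □

**Theorem 4.1** *Let $\alpha$ be finite with a positive continuous density on $(0,\infty)$. For infinitely many $n$ there are data $z_1,\dots,z_n\in[1/2,3]$ for which the sampler of Section 2.2, with the triangular kernel, satisfies*
$$\zeta\ge c/n\qquad\text{and}\qquad\frac1\gamma\ge\exp(n^{1/46}).$$

PROOF. One update changes $V$ by at most one. So the chain can leave $\{V<r\}$ only by entering $\{V=r\}$. By (3) and Lemmas 4.2 and 4.3,
$$\gamma\le\frac{2\,\pi(V=r)}{\min\{\pi(V<r),\pi(V\ge r)\}}\le K^{-(1/2+o(1))K}.$$
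Since $n=(18+o(1))K^{46}$, this is at most $\exp(-n^{1/46})$ for all large even $K$. □

## 5 Concluding Remarks

For a prior parameter with polynomial lower bounds and data in a polynomial range, the ordinary Gibbs sampler computes the estimator of [S] in polynomially many updates. This holds whatever the known competing risk and the pattern of right censoring. The kernel enters the splicing argument only through Lemmas 3.4 and 3.5. It is affine in $1/a$ beyond the observation, so a single harmonic mean carries all the information across a cut. For the triangular kernel, the data can instead tie a long alternating sequence of atoms together, and the corresponding bound is false.

The exponents in Theorem 3.1 have not been optimized and are too large to prescribe run lengths in practice. We have treated a fixed $\alpha$, without hyperpriors, and we do not know whether the factor $M$ in the exponent is needed. The slow examples in Remark 3.3 and Section 4 use specially chosen data. They leave open the behaviour on typical samples, both for light-tailed $\alpha$ and for convex densities.

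## References

[S] The source paper, on Bayesian estimation of a unimodal $G$ from the survival function $(1-F_0)(1-G)$ with $F_0$ known.

Ascolani, F., Manildo, P. and Zanella, G. (2025). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley.

Brunner, L. J. and Lo, A. Y. (1989). Bayes methods for a symmetric unimodal density and its mode. *Ann. Statist.* 17.

Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* 2.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.

Escobar, M. D. (1994). Estimating normal means with a Dirichlet process prior. *J. Amer. Statist. Assoc.* 89.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1.

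Franzolini, B. and Gaffi, F. (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* 29.

Hansen, M. B. and Lauritzen, S. L. (2002). Nonparametric Bayes inference for concave distribution functions. *Statist. Neerlandica* 56.

Ho, M.-W. (2006). A Bayes method for a monotone hazard rate via S-paths. *Ann. Statist.* 34.

Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* 18.

Jongbloed, G., van der Meulen, F. and Pang, L. (2021). Bayesian estimation of a decreasing density. *Braz. J. Probab. Stat.* 35; arXiv:1801.02539.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12.

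MacEachern, S. N. (1994). Estimating normal means with a conjugate style Dirichlet process prior. *Comm. Statist. Simulation Comput.* 23.

Mou, W., Ho, N., Wainwright, M. J., Bartlett, P. L. and Jordan, M. I. (2019). Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

Neal, R. M. (2000). Markov chain sampling methods for Dirichlet process mixture models. *J. Comput. Graph. Statist.* 9.

Petrone, S., Roberts, G. O. and Rosenthal, J. S. (1999). A note on convergence rates of Gibbs sampling for nonparametric mixtures. *Far East J. Theor. Stat.* 3.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14.

Tosh, C. and Dasgupta, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. *Proc. 31st International Conference on Machine Learning.*
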